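\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cl}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\lt}[1]{\mathit{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tw}{\mathcal{H}}
\newcommand{\Til}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SLKv}{\ensuremath{\mathbb{LKV}^r}}
\newcommand{\hh}{\mathrm{h}}
\newcommand{\vv}{\mathrm{v}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Ch}{Ch}

\begin{document}

\title{Limits of axiomatization and decidability for modal logic\\ with knowing-what operator on product frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
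\maketitle

\begin{abstract}
Ding proved that on arbitrary Kripke models, modal logic with the conditional ``knowing what'' operator is finitely axiomatizable and no harder than basic modal logic. We show that both properties can fail on products of two frames. For any two of the fifteen frame classes of the modal cube, the knowing-what logic of their product cannot be axiomatized, under the usual rules, by formulas with a bounded number of proposition letters. The same holds for a single agent on confluent frames. The ordinary modal logics of all these classes are finitely axiomatizable. We also show that the knowing-what logic of such a product is decidable if and only if each factor is \cl{K}, \cl{KD} or Euclidean. In every other case, for instance on $\cl{T}\times\cl{S5}$, satisfiability is $\Pi^0_1$-complete, already for one name and modal depth four.
\end{abstract}

\section{Introduction}

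An agent knows \textit{what} a password is when the password is the same in all the worlds she considers possible. Plaza \cite{Plaza} introduced an operator for this kind of knowledge. Wang and Fan \cite{WF13,WF14} made it conditional and axiomatized the resulting logic on S5 models. We write their operator as $\nabla_i(\phi,d)$: the name $d$ has the same value in all $i$-accessible $\phi$-worlds.

The operator hides a quantifier over values, yet the known results suggest that it costs little. Ding \cite{Ding} showed that on arbitrary models it is governed by three axiom schemas, and that satisfiability remains \textbf{PSPACE}-complete. Gu and Wang \cite{GW} showed that on these models the values can be dispensed with: it is enough that each world records which of its successors disagree. Later work has enriched the language with equality, functions, groups of agents and arithmetic \cite{Baltag,BS,HWang}. Undecidability is known for the much stronger operator $\exists x\Box$ with predicates \cite{Wang17}.

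Ding ends his paper with the hope of a common method that would carry completeness over to other classes of models. He also observes that reflexivity complicates the operator. In this paper we keep his language and ask how far his two theorems can extend. We study products of two frames, the standard setting for two interacting modalities \cite{GS,GKWZ}. For example, one relation may describe the steps of a process, and the other an observer who neither learns nor forgets. Without $\nabla$, the product of any two classes of the modal cube is finitely axiomatizable, and products such as $\cl{T}\times\cl{S5}$, $\cl{S4}\times\cl{S5}$ and $\cl{K4}\times\cl{K}$ are decidable \cite{GS,GKWZ}.

Our first result, Theorem~\ref{thm.ax}, is that with $\nabla$ none of the cube products is finitely axiomatizable under the usual rules. Indeed, every axiomatization contains $\nabla$-axioms with arbitrarily many proposition letters. The cause is the Church--Rosser property, and the result also holds for one agent on the frames of $\Diamond\Box p\to\Box\Diamond p$. So a method that produces finite systems like Ding's cannot cover even this one Sahlqvist axiom.

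Our second result, Theorem~\ref{thm.dec}, settles decidability for all cube products. The logic is decidable exactly when each factor is \cl{K}, \cl{KD} or Euclidean. In particular, $\cl{K}\times\cl{K}$ and $\cl{K}\times\cl{S5}$ are decidable with $\nabla$, while $\cl{T}\times\cl{K}$ and $\cl{T}\times\cl{S5}$ are not. Here reflexivity alone makes the difference.

The closest earlier results that we know concern products with counting or with a diagonal. Hampson, Kikot, Kurucz and Marcelino \cite{HKKM} proved that the product of a Kripke complete logic between K and S5 with the difference logic is not axiomatizable with finitely many letters. We follow the general pattern of their proof, which goes back to algebraic logic \cite{Monk}: one builds an incorrect structure whose defect cannot be detected with few letters. Counting gives undecidability when the other component is linear \cite{HK}, but the one-variable first-order logics with counting over K and S5 are decidable \cite{AHKMW}. A diagonal constant can also give undecidability \cite{HKK}. All these extensions can tell a world from a copy of it. The operator $\nabla$ cannot (Lemma~\ref{lem.pull}), so different constructions are needed.

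Section 2 fixes the notation. Section 3 deals with axiomatization and Section 4 with complexity. Section 5 lists some remaining questions.

\section{Preliminaries}

We use the notation of \cite{Ding}. There are countably infinite sets $\mathbf{P}$ of proposition letters and $\mathbf{D}$ of names. The set of agents is $\{1,2\}$, or $\{1\}$ when we speak of the one-agent case. Formulas are given by
\[\phi ::= \top\mid p\mid \lnot\phi\mid (\phi\land\phi)\mid \Box_i\phi\mid \nabla_i(\phi,d),\]
with the usual abbreviations. Both $\Box_i$ and $\nabla_i$ add one to the modal depth. We write $\Box_i^{\le k}\phi$ for $\phi\land\Box_i\phi\land\dots\land\Box_i^k\phi$, and $[n]$ for $\{1,\dots,n\}$.

A \textit{frame} is a non-empty set $S$ with a binary relation $\to_i$ for each agent. A \textit{model} adds a non-empty set $O$ of values, a valuation of the letters, and a function $V_{\mathbf D}:\mathbf{D}\times S\to O$. The Boolean connectives and $\Box_i$ are interpreted as usual, and
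\[\M,s\vDash\nabla_i(\phi,d)\iff V_{\mathbf D}(d,\cdot)\text{ is constant on }\{t\mid s\to_i t\text{ and }\M,t\vDash\phi\}.\]
For a class \cl{C} of frames, $\Lambda(\cl{C})$ is the set of formulas valid on \cl{C}.

The system \SLKv\ consists of the tautologies, the K axiom for each $\Box_i$, the schemas
\begin{gather*}
\Box_i(\phi\to\psi)\to(\nabla_i(\psi,d)\to\nabla_i(\phi,d)),\qquad \nabla_i(\bot,d),\\
\Diamond_i(\phi\land\psi)\land\nabla_i(\phi,d)\land\nabla_i(\psi,d)\to\nabla_i(\phi\lor\psi,d),
\end{gather*}
and the rules of modus ponens, necessitation and replacement of equivalents. A set $\Sigma$ \textit{axiomatizes} $\Lambda(\cl{C})$ if $\Lambda(\cl{C})$ is the least set that contains $\Sigma$ and the axioms of \SLKv\ and is closed under these rules and under substitution of formulas for letters and names for names.

The \textit{product} $\F\times\G$ of two one-agent frames has as worlds the pairs $(w,x)$ with $w$ in $\F$ and $x$ in $\G$. The $1$-successors of $(w,x)$ are the $(w',x)$ with $w\to w'$, and its $2$-successors are the $(w,x')$ with $x\to x'$. For classes, $\cl{C}\times\cl{C}'$ consists of the products of their members. Every product is \textit{Church--Rosser}: if $s\to_1t$ and $s\to_2u$, then $t\to_2v$ and $u\to_1v$ for some $v$. A one-agent frame is \textit{confluent} if it satisfies this condition with $\to_2$ read as $\to_1$. It is \textit{universal} if every world sees every world.

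The \textit{cube classes} are the fifteen classes defined by combinations of seriality, reflexivity, symmetry, transitivity and the Euclidean property. They fall into three groups:
\[\cl{K},\ \cl{KD};\qquad \cl{K5},\ \cl{KD5},\ \cl{K45},\ \cl{KD45},\ \cl{KB5},\ \cl{S5};\qquad \cl{T},\ \cl{KB},\ \cl{KDB},\ \cl{KTB},\ \cl{K4},\ \cl{KD4},\ \cl{S4}.\]
The classes in the second group are the \textit{Euclidean} ones.

A map $f$ between frames is a \textit{p-morphism} if, for all $s$ and $i$, it maps the $i$-successors of $s$ onto the $i$-successors of $f(s)$.

\begin{lemma}\label{lem.pull}
Let $f$ be a p-morphism from $\F$ to the frame of a model $\M'$. Give each world $s$ of $\F$ the letters and values of $f(s)$. Then $s$ and $f(s)$ satisfy the same formulas.
\end{lemma}
\begin{proof}
By induction on formulas. For $\nabla_i(\phi,d)$, the $i$-successors of $s$ that satisfy $\phi$ and those of $f(s)$ that satisfy $\phi$ carry the same set of values of $d$.
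\end{proof}

In particular, we may unravel either factor of a product into a tree.

\begin{lemma}\label{lem.re}
For cube classes $\cl{L}_1,\cl{L}_2$, the set $\Lambda(\cl{L}_1\times\cl{L}_2)$ is recursively enumerable.
\end{lemma}
\begin{proof}
Use a first-order language with one sort for each factor and one for values. Letters become binary predicates and names become binary functions. The truth conditions and the frame conditions are then first-order.
\end{proof}

\section{Axiomatization}

We first relax the semantics, so that each world assigns values to its successors in its own way. This is a special case of the value-free semantics of Gu and Wang \cite{GW}. We then build a structure in which these local assignments cannot be made global, although many letters are needed to express the conflict.

\begin{definition}
A \textit{local frame} is a frame together with, for each world $s$ and agent $i$, a function $c_{s,i}$ defined on the $i$-successors of $s$. Under a valuation of the letters, $\nabla_i(\phi,d)$ is true at $s$, whatever the name $d$, iff $c_{s,i}$ is constant on the $i$-successors of $s$ that satisfy $\phi$. The other clauses are as usual.
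\end{definition}

\begin{lemma}\label{lem.local}
The formulas valid on a local frame include the axioms of \SLKv\ and are closed under its rules and under substitution.
\end{lemma}
\begin{proof}
A function that is constant on a set is constant on its subsets. Every function is constant on the empty set. A function that is constant on two intersecting sets is constant on their union. This gives the three schemas for $\nabla$. The rest holds because the truth set of a formula depends only on the truth sets of its immediate subformulas, and not on names.
\end{proof}

The conflict comes from the following counting argument.

\begin{lemma}\label{lem.perm}
For every $n\ge2$ there are disjoint finite non-empty sets $X,Y$ and permutations $\pi_{xy}$ of $[n]$, for $x\in X$ and $y\in Y$, such that no family of injections $\rho_z:[n]\to O$ $(z\in X\cup Y)$, into any set $O$, satisfies
\begin{equation}\label{eq.meet}
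\text{for all $x\in X$ and $y\in Y$ there is $k\in[n]$ with }\rho_x(k)=\rho_y(\pi_{xy}(k)).
\end{equation}
\end{lemma}
\begin{proof}
Let $|X|=|Y|=N$ and choose the $\pi_{xy}$ independently and uniformly at random. We may assume $O=[2Nn]$, so there are at most $(2Nn)^{2Nn}$ families. Fix one, and fix $x$ and $y$. The partial injection $\rho_y^{-1}\circ\rho_x$ extends to a permutation of $[n]$. Since $n\ge 2$, some permutation differs from this one at every argument. Hence the condition for $x,y$ fails with probability at least $1/n!$. The probability that some family satisfies \eqref{eq.meet} is therefore at most $(2Nn)^{2Nn}(1-1/n!)^{N^2}$, which is less than $1$ for large $N$.
\end{proof}

Fix $n\ge2$ and such permutations, and let $B=X\cup Y$. Put $\pi_{yx}=\pi_{xy}^{-1}$, and let $\pi_{zz'}$ be the identity when $z,z'$ are both in $X$ or both in $Y$. We treat two agents and one agent together.

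\begin{definition}
Let $E=X\times Y$ in the two-agent case and $E=B\times B$ in the one-agent case. The local frame $\Tw_n$ is defined as follows.
\begin{itemize}
\item The worlds are the triples $s=(z_1,z_2,k)$ with $(z_1,z_2)\in E$ and $k\in[n]$. We call $z_i$ the $i$-th \textit{end} of $s$. The set of worlds that have $z$ as an end is $S_z$.
\item The colourings $c_z:S_z\to[n]$ are given by $c_{z_1}(s)=k$ and $c_{z_2}(s)=\pi_{z_1z_2}(k)$. The two clauses agree when $z_1=z_2$.
\item For each agent $i$, the set of $i$-successors of $s$ is $S_{z_i}$, and $c_{s,i}=c_{z_i}$.
\end{itemize}
\end{definition}

Take one name $d$ and letters $a_{z,k}$ for $z\in B$ and $k\in[n]$. Define
\begin{align*}
\beta_i(z)&=\Box_i\bigvee_k a_{z,k}\ \land\ \bigwedge_k\nabla_i(a_{z,k},d)\ \land\ \bigwedge_{k\ne l}\lnot\nabla_i(a_{z,k}\lor a_{z,l},d),\\
\gamma&=\bigwedge_{x\in X,\,y\in Y}\ \bigwedge_{l\neq\pi_{xy}(k)}\lnot(a_{x,k}\land a_{y,l}),\\
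\theta_n&=\bigwedge_{x\in X}\Diamond_2(\beta_1(x)\land\Box_1\gamma)\ \land\ \bigwedge_{y\in Y}\Diamond_1\beta_2(y).
\end{align*}
In the one-agent case, agent $2$ is read as agent $1$ here and in the next proof.

\begin{lemma}\label{lem.theta}
The formula $\theta_n$ is satisfiable on $\Tw_n$. It is not satisfiable in any model on a Church--Rosser frame or, in the one-agent case, on a confluent frame.
\end{lemma}
\begin{proof}
On $\Tw_n$, let $a_{z,k}$ hold at the worlds $s\in S_z$ with $c_z(s)=k$. Then $\gamma$ holds everywhere, and $\beta_i(z)$ holds at every world whose $i$-th end is $z$. With two agents, $\theta_n$ holds at $(x_0,y_0,1)$, the witnesses being $(x,y_0,1)$ and $(x_0,y,1)$. With one agent, it holds at $(z_0,z_0,1)$, the witnesses being $(z,z_0,1)$.

Now suppose that $\theta_n$ holds at a world of a model on a Church--Rosser frame. Choose witnesses $u_x$ and $u_y$ for its diamonds. Say that $x\in X$ \textit{sees} the $1$-successors of $u_x$, and that $y\in Y$ sees the $2$-successors of $u_y$. The $a_{z,k}$-worlds seen by $z$ agree on $d$. There is at least one such world, since otherwise $\nabla_i(a_{z,l},d)$ would imply $\nabla_i(a_{z,k}\lor a_{z,l},d)$ at $u_z$ for $l\ne k$. Let $\rho_z(k)$ be their common value. The last conjunct of $\beta_i(z)$ makes $\rho_z$ injective.

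By the Church--Rosser property, any $x\in X$ and $y\in Y$ see a common world $t$. It satisfies $\gamma$, some $a_{x,k}$ and some $a_{y,l}$. Hence $l=\pi_{xy}(k)$ and $\rho_x(k)=V_{\mathbf D}(d,t)=\rho_y(l)$. This is \eqref{eq.meet}, a contradiction.
\end{proof}

With few letters, each pair of ends carries two worlds that no formula separates. A condition that holds at both of them cannot determine the value. Copies of these worlds can therefore be given arbitrary values, and can serve as the common successors that the Church--Rosser property demands.

\begin{proposition}\label{prop.few}
Let $2^m<n$. Suppose that $\phi$ is satisfiable on $\Tw_n$, and that $\phi$ has at most $m$ letters or is $\nabla$-free. In the two-agent case, $\phi$ is satisfiable on a product of two finite universal frames. In the one-agent case, $\phi$ is satisfiable on a finite reflexive confluent frame.
\end{proposition}
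\begin{proof}
First let $\phi$ have at most $m$ letters, and fix a valuation on $\Tw_n$ that satisfies it. Call $(z_1,z_2,k)$ and $(z_1,z_2,k')$ \textit{twins} if $k\ne k'$ and they agree on the letters of $\phi$. Twins have the same successors and the same functions $c_{s,i}$, so they satisfy the same subformulas of $\phi$. They have different colours at both ends. Since $2^m<n$, every $(z_1,z_2)\in E$ carries a pair of twins.

We define a model $\M^*$ with values in $[n]$. Its worlds are the tuples $(s,\rho_1,\rho_2,v)$, where $s=(z_1,z_2,k)$ is a world of $\Tw_n$, $\rho_1$ and $\rho_2$ are permutations of $[n]$, $v\in[n]$, and
\begin{equation}\label{eq.world}
s\text{ has a twin,}\quad\text{or}\quad v=\rho_1(c_{z_1}(s))=\rho_2(c_{z_2}(s)).
\end{equation}
We call this world a \textit{copy} of $s$, and $(z_i,\rho_i)$ its $i$-th \textit{tag}. It has the letters of $s$, and every name has the value $v$ there. Let $S^*_{z,\rho}$ be the set of worlds that have $(z,\rho)$ as a tag. The $i$-successors of a world with $i$-th tag $(z,\rho)$ are the members of $S^*_{z,\rho}$.

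Every member of $S^*_{z,\rho}$ is a copy of a member of $S_z$. Conversely,
\begin{equation}\label{eq.copy}
\text{every $t\in S_z$ has a copy in $S^*_{z,\rho}$ with value $\rho(c_z(t))$.}
\end{equation}
Indeed, at the other end $z'$ of $t$ we can use any permutation that sends $c_{z'}(t)$ to $\rho(c_z(t))$. So the map from copies to originals is a surjective p-morphism.

We show by induction that each world of $\M^*$ satisfies the same subformulas of $\phi$ as its original. Only the case $\nabla_i(\psi,d)$ needs an argument. Let the $i$-th tag of the world be $(z,\rho)$.
\begin{itemize}
\item Suppose that two $\psi$-worlds in $S_z$ have different colours under $c_z$. By \eqref{eq.copy} and the induction hypothesis, two $\psi$-worlds in $S^*_{z,\rho}$ have different values.
\item Suppose that all $\psi$-worlds in $S_z$ have colour $k$. Then none of them has a twin, since the twin would be a $\psi$-world in $S_z$ of another colour. By \eqref{eq.world} and the induction hypothesis, all $\psi$-worlds in $S^*_{z,\rho}$ have the value $\rho(k)$.
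\end{itemize}
Hence $\phi$ is satisfied in $\M^*$.

It remains to examine the frame of $\M^*$. Because twins exist, for all $(z_1,z_2)\in E$ and all $\rho_1,\rho_2$ there is a world with first tag $(z_1,\rho_1)$ and second tag $(z_2,\rho_2)$. In the one-agent case, it follows that any two worlds have a common successor. The frame is also finite and reflexive, as required.

In the two-agent case, $\to_i$ is the relation of having the same $i$-th tag. Let $A_i$ be the set of $i$-th tags and $M$ the number of worlds. For $a\in A_1$ and $b\in A_2$, choose a surjection $f_{ab}$ from $\mathbb{Z}_M$ onto the non-empty set of worlds with tags $a,b$. Then
\[((b,j),(a,j'))\mapsto f_{ab}(j+j')\]
is a p-morphism from the product of the universal frames on $A_2\times\mathbb{Z}_M$ and $A_1\times\mathbb{Z}_M$ onto the frame of $\M^*$. Lemma~\ref{lem.pull} now applies.

Finally, let $\phi$ be $\nabla$-free. The construction for the formula $\top$ shows that the frame underlying $\Tw_n$ is a p-morphic image of a frame of the required kind. So Lemma~\ref{lem.pull} applies again.
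\end{proof}

\begin{theorem}\label{thm.ax}
Let \cl{C} be either
\begin{itemize}
\item[(a)] a class of Church--Rosser frames that contains all products of two finite universal frames, such as the product of any two cube classes, or
\item[(b)] a class of confluent one-agent frames that contains all finite reflexive confluent frames.
\end{itemize}
If $\Sigma$ axiomatizes $\Lambda(\cl{C})$, then for every $m$ some member of $\Sigma$ contains $\nabla$ and has more than $m$ proposition letters. In particular, $\Lambda(\cl{C})$ is not finitely axiomatizable.
\end{theorem}
\begin{proof}
Suppose that this fails for $m$, and let $n=2^m+1$. Proposition~\ref{prop.few}, applied to negations, shows that all members of $\Sigma$ are valid on $\Tw_n$. By Lemma~\ref{lem.local}, so are all members of $\Lambda(\cl{C})$. But by Lemma~\ref{lem.theta}, $\lnot\theta_n$ belongs to $\Lambda(\cl{C})$ and is not valid on $\Tw_n$.
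\end{proof}

\section{Complexity}

A formula can directly require many worlds to have the same value, but it can require a difference only between some pair of witnesses. If one relation allows a value to be carried to a deeper level, we can do more. Each object can be sent to a world of its own, where its value is checked to differ from a given one. Section 4.1 uses this to encode tilings. Section 4.2 reduces the remaining cube products to $\cl{K}\times\cl{K}$, where finitely many values always suffice.

\subsection{The undecidable cases}

The \textit{corners} are the elements of $\{0,1\}^2$, written $00,10,01,11$. There are four \textit{sides}. For $\epsilon\in\{0,1\}$, the side $(\hh,\epsilon)$ runs from $(0,\epsilon)$ to $(1,\epsilon)$, and the side $(\vv,\epsilon)$ runs from $(\epsilon,0)$ to $(\epsilon,1)$. A \textit{tile} $t$ gives a colour $t(\delta,\epsilon)$ to each side. A finite set $\Til$ of tiles \textit{tiles} $\N^2$ if there are $t_u\in\Til$, for $u\in\N^2$, with
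\[t_u(\vv,1)=t_{u+(1,0)}(\vv,0)\quad\text{and}\quad t_u(\hh,1)=t_{u+(0,1)}(\hh,0).\]
By Berger's theorem \cite{Berger}, the problem of whether $\Til$ tiles $\N^2$ is $\Pi^0_1$-complete.

A \textit{kind} is an element of $\{\hh,\vv\}\times\{0,1\}$, and a \textit{parity} is a pair $b=(b_\hh,b_\vv)$ of bits. Under $b$, the side $(\delta,\epsilon)$ has kind $(\delta,\epsilon+b_\delta\bmod 2)$. So each kind belongs to exactly one side. Kinds will tell a square which of its sides to present for a comparison, and this lets us manage with one name.

We use one name $d$ and letters $p_c$, $q$, $\lt{pt}$, $\lt{sq}_{t,b}$, $\lt{ln}$, $\lt{ed}_{\kappa,\gamma}$, $\lt{sel}$ and $\lt{piv}$. Here $c$ ranges over corners, $t$ over $\Til$, $b$ over parities, $\kappa$ over kinds and $\gamma$ over the colours of $\Til$. Informally, the second factor consists of points ($\lt{pt}$) and squares ($\lt{sq}$), and $p_c$ says that the object shows the position of its corner $c$ as the value of $d$. The first factor contains links ($\lt{ln}$), which provide objects at a given position, and edges ($\lt{ed}$), which compare sides.

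Let $\phi_\Til$ be the conjunction of all instances of the following formulas.
\begin{align}
&\Box_2\Box_1^{\le2}\nabla_1(p_c,d)\tag{T1}\\
&\Box_1\nabla_2(q,d)\tag{T2}\\
&\Box_1\Box_1\Box_1\big(\Diamond_2\lt{sel}\to\nabla_2(\lt{sel},d)\land\nabla_2(\lt{piv},d)\land\lnot\nabla_2(\lt{sel}\lor\lt{piv},d)\big)\tag{T3}\\
&\Box_2(\Diamond_1\lt{pt}\to\lt{pt})\land\Box_2(\Diamond_1\lt{sq}_{t,b}\to\lt{sq}_{t,b})\land\Box_1(\Diamond_2\lt{ed}_{\kappa,\gamma}\to\Box_2\lt{ed}_{\kappa,\gamma})\tag{T4}\\
&\textstyle\Diamond_1\Diamond_2\lt{ln}\land\Box_1\big(\Diamond_2\lt{ln}\to\Diamond_2(p_{00}\land q\land\lt{pt})\land\Diamond_2(p_{00}\land q\land\bigvee_t\lt{sq}_{t,b})\big)\tag{T5}\\
&\Box_2\big(\lt{sq}_{t,b}\to\Diamond_1(\lt{ln}\land p_c\land q)\big)\tag{T6}\\
&\textstyle\Box_2\big(\lt{pt}\to\Diamond_1(\Box_1^{\le2}p_{00}\land\Box_1\Box_1\lt{piv}\land\bigvee_\gamma\lt{ed}_{\kappa,\gamma})\big)\tag{T7}\\
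&\Box_2\Big(\lt{sq}_{t,b}\to\Box_1\big(\lt{ed}_{\kappa,\gamma}\to\xi\lor(p_c\land\Diamond_1(p_c\land\Diamond_1(p_c\land\lt{sel})))\big)\Big)\tag{T8}
\end{align}
In (T8), $c$ and $\xi$ are determined by the other parameters. Let the side of kind $\kappa$ under $b$ run from $c$ to $c'$. Then $\xi$ is $p_{c'}\land q$ if $t$ gives this side the colour $\gamma$, and $\xi$ is $\bot$ otherwise. The formula $\phi_\Til$ has modal depth four.

\begin{lemma}\label{lem.sound}
If $\phi_\Til$ is satisfiable on $\F\times\G$, where $\F$ is reflexive, symmetric or transitive, then $\Til$ tiles $\N^2$.
\end{lemma}
\begin{proof}
Let $\phi_\Til$ hold at $(r,r')$. Let $W$ and $X$ be the sets of successors of $r$ and $r'$, and write $d(w,x)$ for the value of $d$ at $(w,x)$. If $p_c$ holds at $(w,x)\in W\times X$, put $x[c]=d(w,x)$. By (T1), this does not depend on $w$. Moreover:
\begin{itemize}
\item[($*$)] If $(w,x)\in W\times X$, $w\to w'\to w''$, and $p_c$ holds at $(w,x)$, $(w',x)$ and $(w'',x)$, then $d(w'',x)=x[c]$.
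\end{itemize}
This follows from (T1) in each of the three cases. If $\F$ is transitive, $r$ sees both $w$ and $w''$. If $\F$ is symmetric, $w'$ sees both. If $\F$ is reflexive, $w$ sees $w$ and $w'$, and $w'$ sees $w'$ and $w''$.

A \textit{point} is an $x\in X$ with $(r,x)\vDash\lt{pt}$. A \textit{square} is a triple $Q=(x,t,b)$ with $x\in X$ and $(r,x)\vDash\lt{sq}_{t,b}$. By (T6), $Q[c]:=x[c]$ is defined for all four corners. A side of $Q$ that runs from $c$ to $c'$ has \textit{source} $Q[c]$ and \textit{target} $Q[c']$. Its colour is given by $t$ and its kind by $b$.

Call a value \textit{good} if it equals $d(w,x)$ for some $(w,x)\in W\times X$ with $(w,x)\vDash q$ and $(w,r')\vDash\Diamond_2\lt{ln}$. A good value exists by (T5). Every $Q[c]$ is good by (T6). By (T2), (T4) and (T5), for every good $a$ there is a point $x_0$ with $x_0[00]=a$, and there is a square $Q$ of each parity with $Q[00]=a$.

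\medskip\noindent\textbf{Claim.} Any two sides of squares that have the same kind and the same source also have the same target and the same colour.

\medskip
Let the kind be $\kappa$ and the source $a$. As $a$ is good, there is a point $x_0$ with $x_0[00]=a$. Take $w\in W$ and a colour $\gamma$ that witness (T7) for $x_0$ and $\kappa$. By (T4), $\lt{ed}_{\kappa,\gamma}$ holds throughout $\{w\}\times X$.

Consider any square $(x,t,b)$ whose side of kind $\kappa$, running from $c$ to $c'$, has source $a$. Apply (T8) at $(w,x)$. Suppose that the second disjunct holds, with witnesses $w\to w'\to w''$. Then $\lt{sel}$ holds at $(w'',x)$, and $\lt{piv}$ holds at $(w'',x_0)$. By ($*$), both worlds have the value $a$. By the two positive $\nabla$-conjuncts of (T3), all worlds in $\{w''\}\times X$ that satisfy $\lt{sel}\lor\lt{piv}$ have the value $a$. This contradicts the negative conjunct.

So $\xi$ holds at $(w,x)$. The side therefore has colour $\gamma$, and its target is the value that, by (T2), all $q$-worlds in $\{w\}\times X$ share. Neither depends on the square. This proves the claim.

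\medskip
We now choose squares $Q_{m,n}$ with $b_\hh=n\bmod2$ and $b_\vv=m\bmod2$. Start with any $Q_{0,0}$ of the right parity, and continue so that
\[Q_{m+1,0}[00]=Q_{m,0}[10]\quad\text{and}\quad Q_{m,n+1}[00]=Q_{m,n}[01].\]
The side $(\hh,1)$ of $Q_{m,n}$ and the side $(\hh,0)$ of $Q_{m,n+1}$ have the same kind and source. By the claim, their colours match and $Q_{m,n}[11]=Q_{m,n+1}[10]$.

Next we show by induction on $n$ that $Q_{m+1,n}[00]=Q_{m,n}[10]$. This holds for $n=0$. If it holds for $n$, then the side $(\vv,1)$ of $Q_{m,n}$ and the side $(\vv,0)$ of $Q_{m+1,n}$ have the same kind and source. So their colours and targets match, and
\[Q_{m+1,n+1}[00]=Q_{m+1,n}[01]=Q_{m,n}[11]=Q_{m,n+1}[10].\]
This completes the induction, and shows that the tiles of the $Q_{m,n}$ tile $\N^2$.
\end{proof}

Consider the tree of all sequences of natural numbers of length at most three. Let $\F^{\mathrm{t}}$ be this tree under the reflexive transitive closure of the parent-to-child relation, and $\F^{\mathrm{s}}$ the same tree under the reflexive symmetric closure. Let $\mathcal{U}$ be the countably infinite universal frame.

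\begin{lemma}\label{lem.complete}
If $\Til$ tiles $\N^2$, then $\phi_\Til$ is satisfiable on $\F^{\mathrm{t}}\times\mathcal{U}$ and on $\F^{\mathrm{s}}\times\mathcal{U}$.
\end{lemma}
\begin{proof}
Let $(t_u)$ be a tiling, and take $\N^2$ as the set of values. The worlds of $\mathcal{U}$ are a \textit{point} $u$ for each $u\in\N^2$, and a \textit{square} $(u,b)$ for each $u\in\N^2$ and parity $b$. Put $x[00]=u$ for the point $x=u$, and $x[c]=u+c$ for the square $x=(u,b)$. The children of the root of the tree are a \textit{link} $u$ for each $u\in\N^2$, and an \textit{edge} $(u,\kappa)$ for each $u\in\N^2$ and kind $\kappa$. Index the children of an edge $w$ as $w_x$, where $x$ ranges over the squares.

Say that $x$ \textit{shows} $c$ at $w$ if $p_c$ holds at $(w,x)$ and $d$ has the value $x[c]$ there. The model is defined as follows.
\begin{itemize}
\item At $(w,x)$, $\lt{pt}$ holds iff $x$ is a point, and $\lt{sq}_{t,b}$ holds iff $x=(u,b)$ for some $u$ with $t_u=t$. The letter $\lt{ln}$ holds iff $w$ is a link. For $\kappa=(\delta,\epsilon)$, the letter $\lt{ed}_{\kappa,\gamma}$ holds iff $w=(u,\kappa)$ for some $u$ with $t_u(\delta,0)=\gamma$.
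\item The point $u$ shows $00$ at every node. It satisfies $\lt{piv}$ at all nodes that are not leaves, and at the leaves below the edges $(u,\kappa)$.
\item At the link $u$, each square $x$ that has a corner $c$ with $x[c]=u$ shows that corner. These squares and the point $u$ satisfy $q$ there.
\item Let $w=(u,\kappa)$ be an edge, and let $x$ be a square whose side of kind $\kappa$ runs from $c$ to $c'$. If $x[c]=u$, then $x$ shows $c'$ and satisfies $q$ at $w$. Otherwise $x$ shows $c$ at $w$, at $w_x$ and at the children of $w_x$, and it satisfies $\lt{sel}$ at these children.
\end{itemize}
No other letters hold, and the remaining values are arbitrary. We evaluate $\phi_\Til$ at a world whose first coordinate is the root.

(T1) holds because $p_c$ is true at $(w,x)$ only if the value there is $x[c]$. (T2) holds because the $q$-worlds at the link $u$ have the value $u$, and those at the edge $(u,\kappa)$ all have the value $u+(1,0)$ or all have the value $u+(0,1)$. For (T3), $\lt{sel}$ occurs only at leaves below some $w_x$, where $w=(u,\kappa)$ and $x[c]\ne u$. At such a leaf, only $x$ satisfies $\lt{sel}$, only the point $u$ satisfies $\lt{piv}$, and their values differ. (T4), (T5) and (T6) are immediate from the first three items. For (T7), the point $u$ uses the edge $(u,\kappa)$; in both frames, every leaf reachable from this edge in two steps lies below it. For (T8), the second disjunct holds if $x[c]\ne u$. If $x[c]=u$, the tiling conditions give the side the colour $t_u(\delta,0)$, so $\xi$ holds.
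\end{proof}

\subsection{The decidable cases}

We begin with a combinatorial lemma. Fix a finite set $L$ of labels and a finite set $D$ of names. A \textit{line} is a set whose elements each carry a label and a value for every name in $D$. For a line $z$, let $L_z$ be the set of its labels. If $l\in L_z$ and all elements of $z$ with label $l$ agree on $d$, let $\rho_z(l,d)$ be their common value. Otherwise $\rho_z(l,d)$ is undefined.

Two lines $z,z'$ are \textit{similar} if $L_z=L_{z'}$ and $\rho_{z'}=g\circ\rho_z$ for some injection $g$ defined on $\ran\rho_z$. For $P\subseteq L$, the elements of $z$ with labels in $P$ agree on $d$ iff the $\rho_z(l,d)$ with $l\in P\cap L_z$ are all defined and equal. So this property is preserved by similarity.

An \textit{array} is a set $X\times Y$, with $X,Y$ non-empty, whose cells carry labels and values in the same way. Its rows and columns are lines, which we denote by the elements of $X$ and $Y$. A label $l$ \textit{fits} $(x,y)$ \textit{within} a set $O_0$ of values if $l\in L_x\cap L_y$ and, whenever $\rho_x(l,d)$ and $\rho_y(l,d)$ are both defined, they are equal and belong to $O_0$. The next proof is a version of the sunflower argument for intersecting families \cite{ER}.

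\begin{lemma}\label{lem.kernel}
For every array there is a finite set $O_0$ such that every $(x,y)$ is fitted by some label within $O_0$.
\end{lemma}
\begin{proof}
Suppose not. Then we can choose $(x_n,y_n)$, for $n\in\N$, that no label fits within $\bigcup_{j<n}\ran\rho_{x_j}$. Pass to an infinite set $I$ of indices on which $L_{x_n}$, $L_{y_n}$ and the domains of $\rho_{x_n}$ and $\rho_{y_n}$ do not depend on $n$. Shrinking $I$, we may assume that each of the finitely many sequences $(\rho_{x_n}(l,d))_{n\in I}$ and $(\rho_{y_n}(l,d))_{n\in I}$ is constant or injective.

Choose $n\in I$ such that no injective sequence takes at $n$ the value of a constant sequence. Then choose $m>n$ in $I$ such that no injective sequence takes at $m$ a value in $\ran\rho_{x_n}$. Let $l$ be the label of the cell $(x_n,y_m)$. Then $l\in L_{x_m}\cap L_{y_m}$. If $\rho_{x_n}(l,d)$ and $\rho_{y_m}(l,d)$ are defined, both equal the value of $d$ in that cell. The second sequence is then constant by the choice of $m$, and so the first is constant by the choice of $n$. Hence $\rho_{x_m}(l,d)=\rho_{y_m}(l,d)\in\ran\rho_{x_n}$. Thus $l$ fits $(x_m,y_m)$ within $\ran\rho_{x_n}$, a contradiction.
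\end{proof}

Call a line \textit{full} if each of its labels occurs in it infinitely often.

\begin{lemma}\label{lem.array}
Let an array on $X\times Y$ be given, together with maps $\alpha$ and $\beta$ from $X$ and $Y$ onto finite sets $A$ and $B$. There is a finite set $O'$ with the following property. Let $X',Y'$ be countable, and let $\alpha':X'\to A$ and $\beta':Y'\to B$ take every value infinitely often. Then there is an array on $X'\times Y'$, with values in $O'$, in which
\begin{itemize}
\item every row $x'$ is full and similar to a row $x$ with $\alpha(x)=\alpha'(x')$, and
\item every column $y'$ is full and similar to a column $y$ with $\beta(y)=\beta'(y')$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $O_0$ from Lemma~\ref{lem.kernel}, add a set $O_1$ of $5|L||D|$ new elements, and let $O'=O_0\cup O_1$. An injection from a set of old values to $O'$ is \textit{admissible} if it fixes the values in $O_0$ and sends the others into $O_1$. A \textit{row pattern} is a triple $(\alpha(x),L_x,g\circ\rho_x)$ with $g$ admissible on $\ran\rho_x$. Column patterns are defined in the same way. There are finitely many patterns.

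An \textit{option} for a row pattern $(a,P,\rho)$ and a column pattern $(b,P',\rho')$ is a pair $(l,v)$ such that $l\in P\cap P'$, $v:D\to O'$, and $v(d)$ equals each of $\rho(l,d)$ and $\rho'(l,d)$ that is defined. Since admissible maps fix $O_0$, Lemma~\ref{lem.kernel} gives an option for every such pair of patterns.

Assign to each $x'\in X'$ a row pattern with first entry $\alpha'(x')$, using every row pattern infinitely often. Do the same for $Y'$. Number the rows of each pattern by $\N$, and likewise the columns. Where the $j$-th row of one pattern meets the $k$-th column of another, put the option for these patterns whose number is $j+k$ modulo the number of options. A row then contains exactly the options for its own pattern and all the column patterns, each infinitely often. In particular it is full.

Let $x'$ have the pattern $(\alpha(x),L_x,g\circ\rho_x)$. All its labels lie in $L_x$, and if $\rho_x(l,d)$ is defined, then its cells with label $l$ give $d$ the value $g(\rho_x(l,d))$. Conversely, take two old cells $(x,y_1)$ and $(x,y_2)$. Their values and the ranges of $\rho_x,\rho_{y_1},\rho_{y_2}$ form a set of at most $5|L||D|$ elements, so $g$ extends to an admissible $g^+$ on this set. For $e=1,2$, the label of $(x,y_e)$ together with the $g^+$-images of its values is an option for the pattern of $x'$ and the pattern $(\beta(y_e),L_{y_e},g^+\circ\rho_{y_e})$. Both options occur in $x'$. So every label of $x$ occurs in $x'$, and every disagreement between two cells of $x$ with the same label recurs in $x'$. Hence $L_{x'}=L_x$ and $\rho_{x'}=g\circ\rho_x$. The argument for columns is symmetric.
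\end{proof}

In a tree, write $\Ch(w)$ for the set of children of $w$. In a product of two irreflexive, intransitive trees, the values in a block $\Ch(w)\times\Ch(x)$ are never compared with values outside it. We can therefore apply the lemma to each block separately.

\begin{proposition}\label{prop.finite}
If $\phi$ is satisfiable on $\cl{K}\times\cl{K}$, then it is satisfiable on $\cl{K}\times\cl{K}$ with finitely many values.
\end{proposition}
\begin{proof}
Unravel both factors and cut them off at the modal depth of $\phi$. This gives a model $\M$ on a product of two trees of finite height, with $\phi$ true at the pair of roots. By recursion from the leaves, define the \textit{type} of a world as the triple $\sigma=(\sigma_0,\sigma_1,\sigma_2)$, where $\sigma_0$ is the set of subformulas of $\phi$ true there and $\sigma_i$, for $i=1,2$, is the set of types of its $i$-successors. The heights are finite, so there are finitely many types. We use the types as labels, and let $D$ be a finite non-empty set containing the names of $\phi$. For each type $\sigma$, fix a world $s_\sigma$ of that type.

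We construct two new trees, with roots $r$ and $r'$, and give labels and values to the worlds of their product. The world $(r,r')$ gets the type and values of the old pair of roots. We ensure the following for every new world $s$ and for $i=1,2$.
\begin{itemize}
\item[($\star_i$)] The line of $i$-successors of $s$ is full, and is similar to the line of $i$-successors of some world of $\M$ whose type is the label of $s$.
\end{itemize}
Let a letter hold at a world with label $\sigma$ iff it is in $\sigma_0$. Given ($\star_1$) and ($\star_2$), an induction shows that the subformulas of $\phi$ true at such a world are exactly those in $\sigma_0$. So it suffices to carry out the construction with finitely many values.

\textit{The axes.} For each $\sigma$, fix a finite set $Z_\sigma$ of $1$-successors of $s_\sigma$ that is similar to the line of all its $1$-successors. It is enough to keep one element of each label, and two witnesses for each label and name on which there is disagreement. Grow the first tree from $r$. If $(w,r')$ has label $\sigma$, give $w$ countably infinitely many children $w'$ for each member of $Z_\sigma$, and copy the label and values of that member to $(w',r')$. Then ($\star_1$) holds at all $(w,r')$. Grow the second tree symmetrically, so that ($\star_2$) holds at all $(r,x)$.

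\textit{The blocks.} Every other world lies in exactly one block $\Ch(w)\times\Ch(x)$, where neither $w$ nor $x$ is a leaf. We fill the blocks by induction on the sum of the distances of $w$ and $x$ from the roots. Filling the block of $(w,x)$ will establish ($\star_2$) at all $(w',x)$ with $w'\in\Ch(w)$, and ($\star_1$) at all $(w,x')$ with $x'\in\Ch(x)$. So when we reach $(w,x)$, condition ($\star_1$) already holds there: it comes from the axis if $x=r'$, and from the block of $w$ and the parent of $x$ otherwise. The same goes for ($\star_2$).

Let $(w,x)$ have label $\sigma$, and let $s_\sigma=(w_0,x_0)$. Consider the array $\Ch(w_0)\times\Ch(x_0)$ in $\M$. Let $\alpha(w_1)$ be the type of $(w_1,x_0)$, and $\beta(x_1)$ the type of $(w_0,x_1)$. The row $w_1$ is the line of $2$-successors of $(w_1,x_0)$, and the column $x_1$ is the line of $1$-successors of $(w_0,x_1)$. For $w'\in\Ch(w)$ and $x'\in\Ch(x)$, let $\alpha'(w')$ and $\beta'(x')$ be the labels of $(w',x)$ and $(w,x')$. By ($\star_1$) and ($\star_2$) at $(w,x)$, these maps have ranges $\sigma_1$ and $\sigma_2$ and take every value infinitely often. Fill the block by Lemma~\ref{lem.array}. This establishes the promised conditions, with values from a finite set that depends only on $\sigma$.

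\textit{The leaves.} We now have ($\star_1$) at $(w,x)$ whenever $w$ is not a leaf, and ($\star_2$) whenever $x$ is not a leaf. If $w$ is a leaf, ($\star_1$) just says that the label $\sigma$ of $(w,x)$ has $\sigma_1=\emptyset$. This holds for $x=r'$. It passes from $x$ to its children by ($\star_2$), because in $\M$ a $2$-successor of a world without $1$-successors has no $1$-successors either. The case of ($\star_2$) is symmetric.

There are finitely many types, so finitely many values have been used.
\end{proof}

\begin{proposition}\label{prop.KK}
Satisfiability on $\cl{K}\times\cl{K}$ is decidable.
\end{proposition}
\begin{proof}
For $k\ge1$, take fresh letters $v_{d,1},\dots,v_{d,k}$ for each name $d$, to be read as the bits of its value. Obtain $\phi^k$ from $\phi$ by replacing each $\nabla_i(\psi,d)$, from the inside out, with
\[\bigwedge_{j\in[k]}\big(\Box_i(\psi\to v_{d,j})\lor\Box_i(\psi\to\lnot v_{d,j})\big).\]
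On any frame, $\phi$ is satisfiable with at most $2^k$ values iff $\phi^k$ is satisfiable. Gabbay and Shehtman \cite{GS} proved that satisfiability of $\nabla$-free formulas on $\cl{K}\times\cl{K}$ is decidable. By Proposition~\ref{prop.finite}, the satisfiable formulas are therefore recursively enumerable. By Lemma~\ref{lem.re}, so are the unsatisfiable ones.
\end{proof}

\begin{lemma}\label{lem.reduce}
Let \cl{C} be any class of one-agent frames, and let \cl{L} be \cl{KD} or a Euclidean cube class. Then satisfiability on $\cl{C}\times\cl{L}$ reduces computably to satisfiability on $\cl{C}\times\cl{K}$.
\end{lemma}
\begin{proof}
Let $\phi$ have modal depth $h$. We write $(r,r')$ for the world of $\F\times\G$ at which a formula is evaluated. For \cl{KD}, use $\phi\land\Box_2^{\le h}\Diamond_2\top$. In a model of this formula, no dead end of $\G$ is within $h$ steps of $r'$, so we can add loops at the dead ends without affecting $\phi$.

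In a Euclidean frame, either $r'$ is a dead end, or the subframe generated by $r'$ has the following form. Its worlds are $r'$ and the members of a set $X$. Each member of $X$ sees exactly $X$, and $r'$ sees a non-empty set $N\subseteq X$. We distinguish four shapes:
\begin{center}
(i) $r'$ is a dead end;\quad (ii) $r'\in X$;\quad (iii) $r'\notin X$ and $N=X$;\quad (iv) $r'\notin X$.
\end{center}
The point-generated frames of \cl{S5} are those of shape (ii). For \cl{KD45} add shape (iii), and for \cl{KD5} add shape (iv). Adding shape (i) to these three cases gives \cl{KB5}, \cl{K45} and \cl{K5}. So it suffices to give, for each shape, a formula that is satisfiable on $\cl{C}\times\cl{K}$ iff $\phi$ is satisfiable with $\F\in\cl{C}$ and $(\G,r')$ of that shape. We then take a disjunction. For (i), use $\phi\land\Box_2\bot$.

Call a subformula $\chi$ of $\phi$ \textit{critical} if it begins with $\Box_2$ or $\nabla_2$, and give it a fresh letter $p_\chi$. Let $\psi^*$ result from $\psi$ by replacing its outermost critical subformulas with their letters. Put $(\Box_2\psi)^\circ=\Box_2\psi^*$ and $(\nabla_2(\psi,d))^\circ=\nabla_2(\psi^*,d)$, and let
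\[\Delta=\Box_1^{\le h}\bigwedge_{\chi\text{ critical}}\big((\chi^\circ\to\Box_2p_\chi)\land(\lnot\chi^\circ\to\Box_2\lnot p_\chi)\big).\]
Take one more fresh letter $e$. Let $\phi^\dagger$ result from $\phi$ by replacing its outermost critical subformulas $\Box_2\psi$ and $\nabla_2(\psi,d)$ with $\Box_2(e\to\psi^*)$ and $\nabla_2(e\land\psi^*,d)$. For (ii), use $\Delta\land\Diamond_2\phi^*$. For (iv), use
\[\Delta\land\phi^\dagger\land\Diamond_2e\land\Box_2\big((e\to\Box_1^{\le h}e)\land(\lnot e\to\Box_1^{\le h}\lnot e)\big).\]
For (iii), add the conjunct $\Box_2e$ to this formula.

Given a model of $\phi$ of one of these shapes, let $p_\chi$ hold where $\chi$ does, let $e$ hold at the worlds with second coordinate in $N$, and then let $r'$ see all of $X$. The corresponding formula holds at $(r,r')$.

Conversely, let that formula hold at $(r,r')$. Unravel $\G$, and let $X$ be the set of children of $r'$, which is non-empty. Replace $\G$ by the universal frame on $X$, keeping all letters and values. Using $\Delta$, an induction on subformulas $\psi$ shows that $\psi$ holds at $(w,x)$ in the new model iff $\psi^*$ holds there in the old one, whenever $x\in X$ and $w$ is within $h-\mathit{depth}(\psi)$ steps of $r$. This settles (ii). For (iii) and (iv), keep $r'$ as well, and let it see $N=\{x\in X\mid(r,x)\vDash e\}$. Within $h$ steps of $r$, the letter $e$ marks exactly $N$ among the members of $X$. The same induction then shows that $\phi$ holds at $(r,r')$ in the new model iff $\phi^\dagger$ holds there in the old one.
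\end{proof}

We can now put the two halves together.

\begin{theorem}\label{thm.dec}
Let $\cl{L}_1$ and $\cl{L}_2$ be cube classes. If each of them is \cl{K}, \cl{KD} or Euclidean, then satisfiability on $\cl{L}_1\times\cl{L}_2$ is decidable. Otherwise it is $\Pi^0_1$-complete, even for formulas with one name and modal depth four.
\end{theorem}
\begin{proof}
Exchanging the agents exchanges the factors. In the first case, at most two applications of Lemma~\ref{lem.reduce} reduce the problem to Proposition~\ref{prop.KK}.

In the second case, we may assume that $\cl{L}_1$ is one of \cl{T}, \cl{KB}, \cl{KDB}, \cl{KTB}, \cl{K4}, \cl{KD4} and \cl{S4}. Every frame in $\cl{L}_1$ is reflexive, symmetric or transitive. The first four classes contain $\F^{\mathrm{s}}$, the last three contain $\F^{\mathrm{t}}$, and every cube class contains $\mathcal{U}$. By Lemmas~\ref{lem.sound} and~\ref{lem.complete}, $\phi_\Til$ is satisfiable on $\cl{L}_1\times\cl{L}_2$ iff $\Til$ tiles $\N^2$. This gives hardness, and Lemma~\ref{lem.re} gives membership in $\Pi^0_1$.
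\end{proof}

\section{Conclusion}

On products of cube classes, the two theorems of \cite{Ding} meet different obstacles. Finite axiomatizability is lost in every case, because the Church--Rosser property forces different sets of successors to overlap. Decidability is lost exactly when a factor lies outside \cl{K}, \cl{KD} and the Euclidean classes, and such a factor can carry a value from one level to a deeper one. In particular, $\Lambda(\cl{K}\times\cl{K})$ is decidable although it has no axiomatization with a bounded number of letters.

Several questions remain. The logics of cube products are recursively enumerable, and it would be good to have explicit infinite axiomatizations for them. Theorem~\ref{thm.ax} does not cover rules with freshness conditions, such as the one used in \cite{HWang} for a language with equality, and these might give finite calculi. Our decision procedure yields no explicit complexity bound, so the exact complexity of cases such as $\cl{K}\times\cl{S5}$ is not determined here. Finally, we do not know the least modal depth at which undecidability appears.

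\end{document}
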